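\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The KYP Differential Inequality of a Piecewise Polynomial LTV System Is Weakly Decidable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability and robustness tests for linear time-varying (LTV) systems lead to a Kalman--Yakubovich--Popov (KYP) differential inequality whose unknown is a matrix function of time. Restricting that function to a finite basis gives only sufficient conditions. We treat the unrestricted inequality for piecewise polynomial data with rational coefficients that are either periodic or constant outside a bounded interval. We give a deterministic algorithm that accepts only if the inequality is strictly feasible, and always accepts if it has a solution with margin $\varepsilon$ and norm at most $1/\varepsilon$. Its running time is polynomial in the bit length of the data and of $\varepsilon$, so it is polynomial in the order and polylogarithmic in the horizon and the stiffness. For stable systems, we also certify stability, compute the induced $L_2$ gain, and optimize over finitely many multipliers. These tasks take time polynomial in the input length and the logarithm of the disturbance-to-state gain. A second-order example shows that piecewise polynomial Lyapunov matrices can require exponential size.
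\end{abstract}

\section{Introduction}
Linearizing a plant on a grid of times and interpolating gives an LTV system that is piecewise linear in time. Ahmed, Khan and Riaz \cite{akr} studied this class, motivated by a flexible launch vehicle for which frozen-time margins were misleading. Using a piecewise linear Lyapunov matrix, they obtained linear matrix inequalities (LMIs) as sufficient conditions for nominal and robust stability. They also pointed to the scarcity of necessary and sufficient tests. The general form of such a quadratic certificate is the KYP differential inequality
\begin{equation}\label{eq:kyp}
\mathcal F(P)\triangleq\begin{bmatrix}\dot P+A^\top P+PA&PB\\ B^\top P&0\end{bmatrix}+\Theta\prec0
\end{equation}
for an unknown symmetric function $P(t)$. It includes the Lyapunov inequality, the bounded real inequality and tests based on integral quadratic constraints \cite{mr,seiler}. We ask whether \eqref{eq:kyp} can be tested efficiently when the form of $P$ is not restricted.

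For time-invariant data, \eqref{eq:kyp} reduces to a semidefinite program, which is solvable in polynomial time in the weak sense \cite{gls}. The $L_2$ gain is then found by bisection \cite{bbk} or by exact algebraic methods \cite{qry}. For time-varying data, the connection with Riccati equations and quadratic functionals is classical \cite{coppel,yak}. Existing algorithms expand $P$ in a basis, integrate a Riccati or Hamiltonian equation, or run a power iteration \cite{seiler,cs,bas}. We know of no published bound for them that is polynomial in the length of the data. The obstacle is that $b$ bits can describe a mode that oscillates $2^b$ times. Phase-function solvers \cite{ab,hb} integrate oscillatory systems at an observed cost independent of frequency, on intervals where the frozen eigenvalues are distinct. Fast integration, however, does not by itself decide \eqref{eq:kyp}. One must exclude escape of a Riccati solution at \emph{every} time, or equivalently locate the bottom of a spectrum that may have exponentially many closely spaced bands.

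We prove the following for rational piecewise polynomial data that are periodic or have constant tails.
\begin{itemize}
\item Weak feasibility of \eqref{eq:kyp} is decidable in deterministic polynomial time (Theorem~\ref{thm:kyp}). The order is part of the input. No stability, controllability, slow variation or eigenvalue separation is assumed.
\item Let $\kappa$ be the $L_2$ disturbance-to-state gain defined in \eqref{eq:kappa}. When $\kappa<\infty$, stability is decided exactly in time polynomial in the input length and $\log(2+\kappa)$ (Theorem~\ref{thm:stab}).
\item For stable systems, the same time bound holds for approximating the induced $L_2$ gain and for optimizing over finitely many multipliers in a convex body (Theorem~\ref{thm:gain}).
\item Grid refinement cannot give these bounds, since piecewise polynomial solutions of \eqref{eq:kyp} can require exponential size (Proposition~\ref{prop:ex}).
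\end{itemize}
These are complexity results. The exponents are large, and the algorithms have not been implemented.

The main step is Theorem~\ref{thm:var}, which computes the bottom of the spectrum of a quadratic functional. By a formula of Thouless type \cite{thouless}, an averaged Floquet determinant is the logarithmic potential of the density of states. One high derivative of this potential gives the distance to the spectrum within a constant factor. The use of high logarithmic derivatives comes from Louis and Vempala \cite{lv}, who treated real-rooted polynomials. To evaluate the determinant, we construct slowly varying invariants in the sense of Lewis and Riesenfeld \cite{lr}, and find them by a linear computation in the spirit of Levin \cite{levin}.

Section II defines the class and recalls known tools. Section III proves the results, Section IV gives the example, and Section V concludes.

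\section{Piecewise Polynomial LTV Systems}
Consider
\begin{equation}\label{eq:sys}
\dot x=A(t)x+B(t)w,\qquad x(t)\in\R^n,\quad t\in\R.
\end{equation}
Fix a rational grid $0=t_0<\dots<t_N=T$. A real matrix function is \emph{admissible} if it is a polynomial with rational coefficients on each grid interval and is extended to $\R$ in one of two ways: periodically, or by a constant rational matrix on each tail. Jumps are allowed. All functions in one problem use the same grid and the same kind of extension. The systems of \cite{akr} have degree one and constant tails.

Polynomials are given by all their coefficients, and rational numbers, including tolerances in $(0,1)$, are written in binary. \emph{Polynomial time} means deterministic time polynomial in the total input length $\mathsf L$. A quantity is \emph{moderate} if its size is at most $2^{\mathsf L^{C}}$ for an absolute constant $C$. Such bounds can be built into an algorithm.

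We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_2$ for the $L_2$ norm. The space $H^1$ consists of the $L_2$ functions with derivative in $L_2$. We call $A$ \emph{stable} if its transition matrix satisfies $\|\Phi(t,s)\|\le Me^{-a(t-s)}$ for some $M,a>0$ and all $t\ge s$. Define
\begin{equation}\label{eq:kappa}
\kappa(A)\triangleq\sup_{0\ne x\in H^1(\R)}\frac{\|x\|_2}{\|\dot x-Ax\|_2}\in(0,\infty].
\end{equation}
For stable $A$, this is the gain from an additive disturbance to the state, and $\kappa(A)\le M/a$.

\begin{lemma}[Known tools]\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] Rational linear programs are solvable in polynomial time \cite{gls}.
\item[(b)] In polynomial time one can approximate the roots of a polynomial over $\Q(\ii)$, count those in the open unit disc, and decide whether a polynomial over $\Q$ is positive on a rational interval \cite{pan,bpr}.
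\item[(c)] Let a convex body be given by a weak membership oracle and by inscribed and circumscribed balls. A convex function on the ambient space, given by an approximate evaluation oracle, can be weakly minimized over the body in oracle-polynomial time \cite[Thm.~4.3.13]{gls}.
\item[(d)] If $g$ is holomorphic on $|t-c|<\rho$, its image contains an open disc of radius $\rho|g'(c)|/4$ (Bloch's theorem, with the constant from \cite{ahlfors}).
\end{enumerate}
\end{lemma}

We also use the following \emph{bisection count}. Suppose an interval is bisected repeatedly, and a subinterval is never split if it has depth $J$, or if its center is at least $b\ge1$ times its length away from each of $q$ fixed complex points. Then $O(qb)$ intervals are split at each depth, so there are $O(1+qbJ)$ intervals in all. The points need not be known to the algorithm.

\section{Main Results}
\subsection{The Floquet Determinant}
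This subsection prepares Lemma~\ref{lem:det}. An \emph{invariant} is a solution of $\dot X=[A,X]\triangleq AX-XA$. Thus $X(t)=\Phi(t,s)X(s)\Phi(t,s)^{-1}$. For polynomial $A$, invariants are entire functions. Put
\[
\eta=\frac1{8n^4},\qquad \mathcal R=\{s\in\C:|\im s|\le\eta(1-|\re s|)\},\qquad \omega_k=\frac{1+\ii k/n^4}{2}\quad(0\le k\le n^4).
\]

\begin{lemma}\label{lem:max}
Let $A$ be an $n\times n$ polynomial matrix of degree at most $d$, where $d\ge1$. Suppose $\|A(t)\|\le H$ for $|t|\le3$, where $H\ge2$. There is a set $Z\subset\C$ of at most $2dn^8$ points with the following property. If $c\in[0,1]$, $0<r\le1$ and
\begin{equation}\label{eq:r}
r\le\max\Big\{\frac1H,\ \frac{\dist(c,Z)}{4096\,dn^{10}}\Big\},
\end{equation}
then there is $\omega\in\{\omega_k\}$ such that every invariant satisfies
\[
\max_{s\in\mathcal R}\|X(c+r\omega s)\|\le(2nH)^{O(n^2)}\max_\pm\|X(c\pm r\omega)\|.
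\]
\end{lemma}

\begin{proof}
For $r\le1/H$ this follows from Gronwall's inequality. We treat the other case of \eqref{eq:r}.

\emph{Scalar equations.} Let $y$ be one entry of $X$. Then $y^{(k)}(t)$ is a linear form in $X(t)$ whose coefficients are polynomials of degree at most $kd$. Take the first linear dependence of these forms over $\C(t)$. Cramer's rule gives an equation $\sum_{k=0}^\nu a_k(t)y^{(k)}=0$, valid for all invariants, with $1\le\nu\le n^2$, $a_\nu\not\equiv0$ and $\deg a_k\le D\triangleq dn^4$.

Let $q(t,\mu)=\sum_k a_k(t)\mu^k$. Put into $Z$ the zeros of its highest and lowest nonzero coefficients, and of the discriminant of its squarefree part with respect to $\mu$. This adds at most $2n^2D$ points for each of the $n^2$ entries.

Let $\rho=4096\,dn^{10}r$, so that $|t-c|<\rho$ contains no point of $Z$. On this disc, $q=a_\nu\prod_j(\mu-\mu_j(t))$, where each $\mu_j$ is holomorphic and is either identically zero or nowhere zero. A nonconstant $\mu_j$ takes each value at most $D$ times, since it is a root of an irreducible factor of $q$ of degree at most $D$ in $t$. The image of $\log\mu_j$ therefore contains no disc of radius greater than $\pi D$. Lemma~\ref{lem:known}(d) gives $|\mu_j'/\mu_j|\le8\pi D/\rho$ for $|t-c|\le\rho/2$. Hence all roots satisfy
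\begin{equation}\label{eq:roots}
|\mu_j(t)-\mu_j(c)|\le\frac{\eta}{8n^2}|\mu_j(c)|\qquad(|t-c|\le r).
\end{equation}

\emph{Choice of direction.} Over all entries there are at most $n^4$ nonzero numbers $\mu_j(c)$. The $n^4+1$ arguments of the $\omega_k$ lie in $[0,\pi/4]$ and are at least $4\eta$ apart. So we can choose $\omega$ such that each nonzero $\omega\mu_j(c)$ makes an angle of at least $2\eta$ with the imaginary axis.

From now on use the variable $s$, with $t=c+r\omega s$ and $\partial=d/ds$. Put $m_j(s)=r\omega\mu_j(t)$ and $m_j=m_j(0)$, and let $\|\cdot\|_{\mathcal R}$ be the maximum on $\mathcal R$. If $v$ is entire and $v(\pm1)=0$, then
\begin{equation}\label{eq:first}
\|v\|_{\mathcal R}\le b_j\|(\partial-m_j)v\|_{\mathcal R},\qquad b_j=\min\{2,\,2/(\eta|m_j|)\}.
\end{equation}
To see this, apply variation of constants along the segment to $s$, starting from $-1$ if $\re m_j\le0$ and from $1$ otherwise. The segment has length at most $2$ and makes an angle of at most $\eta$ with the real axis. The kernel thus decays along it at rate at least $\eta|m_j|/2$.

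\emph{The estimate.} Normalize $\max_\pm\|X(c\pm r\omega)\|=1$. Gronwall's inequality gives $|y|\le e^2$ within distance $1/H$ of $\pm1$. Let $h_\pm$ be the Taylor polynomial of degree $\nu-1$ of $y/(1\pm s)^\nu$ at $\pm1$. Put $h=(1+s)^\nu h_++(1-s)^\nu h_-$. Cauchy's estimates give
\[
h_*\triangleq\max_{k\le\nu}\|\partial^kh\|_{\mathcal R}\le(2nH)^{O(n^2)}.
\]
The function $v=y-h$ vanishes to order $\nu$ at $\pm1$. Put $f=\prod_j(\partial-m_j)v$. Repeated use of \eqref{eq:first} gives, for every index set $I$,
\begin{equation}\label{eq:subset}
\Big\|\prod_{j\notin I}(\partial-m_j)v\Big\|_{\mathcal R}\le\|f\|_{\mathcal R}\prod_{j\in I}b_j.
\end{equation}
Fix $s_0\in\mathcal R$. The \emph{constant-coefficient} operator $L=\prod_j(\partial-m_j(s_0))$ satisfies $(Ly)(s_0)=0$. Expand it in the differences $m_j(s_0)-m_j$. By \eqref{eq:roots} and \eqref{eq:subset},
\[
|(Lv)(s_0)-f(s_0)|\le\big[(1+\tfrac1{4n^2})^\nu-1\big]\|f\|_{\mathcal R}\le\tfrac12\|f\|_{\mathcal R}.
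\]
Also $|(Lv)(s_0)|=|(Lh)(s_0)|\le2h_*\prod_j(1+|m_j|)$. Thus $\|f\|_{\mathcal R}\le4h_*\prod_j(1+|m_j|)$. Since $b_j(1+|m_j|)\le4/\eta$, \eqref{eq:subset} yields $\|v\|_{\mathcal R}\le4(4/\eta)^\nu h_*$. This bounds every entry $y=v+h$ as claimed.
\end{proof}

The next lemma lets us prescribe the spectrum of an invariant by linear constraints. Its matrices are related to the rank extractors of \cite{gr}. Let $D_n=\diag(1,\dots,n)$.

\begin{lemma}\label{lem:flag}
In time polynomial in $n$ one can list $n^3$ invertible integer matrices with the following property. For every invertible $\Phi\in\C^{n\times n}$, there are a listed $G$ and a strictly upper triangular $K$ such that $X=G(D_n+K)G^{-1}$ and $\Phi X\Phi^{-1}$ both have norm at most $2^{\mathrm{poly}(n)}$.
\end{lemma}

\begin{proof}
Put $b=2^{n+1}n!\,n^{n^2}$. List the matrices $G_{ij}=z^i\,i^{j-1}$ for $z=b^{2l+1}$, $0\le l<n^3$. Let $\Phi=W\Sigma V^*$ be a singular value decomposition, with the singular values in decreasing order. By the Cauchy--Binet formula, the leading minor of order $k$ of $V^*G$ is
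\[
\sum_{|I|=k}p_I\,c_I\,z^{\sigma(I)},\qquad \sigma(I)=\sum_{i\in I}i.
\]
Here the $p_I$ are the maximal minors of the first $k$ rows of $V^*$, so $\sum|p_I|^2=1$. The $c_I$ are Vandermonde determinants in $[1,n^{n^2}]$.

As a function of $\log z$, the quantity $\max_I\log(|p_I|z^{\sigma(I)})$ is convex and piecewise affine, with fewer than $n^2$ breakpoints. For some listed $z$, the interval $(z/b,zb)$ therefore contains no breakpoint for any $k$. A maximizer $I$ at $z$ remains a maximizer on this interval. If $I'$ differs from $I$ by one exchange, then $\sigma(I')\ne\sigma(I)$, and so $|p_{I'}|z^{\sigma(I')}\le|p_I|z^{\sigma(I)}/b$.

Take the first $k$ rows of $V^*\diag(z,\dots,z^n)$ and multiply on the left to make the columns in $I$ the identity. By Cramer's rule, all other entries have modulus at most $1/b$. All other maximal minors then have modulus at most $n!/b$. By the choice of $b$, the displayed sum has modulus at least $\frac12|p_I|z^{\sigma(I)}\ge2^{-n-1}$.

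Consequently $V^*G=LU$, with $U$ upper triangular, $L$ unit lower triangular, and $\|L^{\pm1}\|\le2^{\mathrm{poly}(n)}$. Take $X=VLD_nL^{-1}V^*$. Then $G^{-1}XG=U^{-1}D_nU$ has the required form. Finally, $\Phi X\Phi^{-1}=W\Sigma(LD_nL^{-1})\Sigma^{-1}W^*$, and conjugation by $\Sigma$ does not increase the modulus of any entry of a lower triangular matrix.
\end{proof}

\begin{lemma}\label{lem:modal}
Given an admissible $A$ and a tolerance $\delta$, one can compute in polynomial time a rational partition of $[0,T]$ and, on each piece, polynomial matrices $S$ and $\Lambda$ over $\Q(\ii)$ such that $\Lambda$ is diagonal, $\|S^{\pm1}\|$ is moderate, and
\[
\|(\dot S+S\Lambda)S^{-1}-A\|\le\delta
\]
throughout that piece.
\end{lemma}

\begin{proof}
Treat each grid interval separately and rescale it to $[0,1]$. The bound $H$ of Lemma~\ref{lem:max} is moderate. We use a tolerance $\tau=2^{-\mathsf L^{C'}}$, where the absolute constant $C'$ is chosen last. All moderate bounds below are independent of $\tau$. Call a quantity \emph{negligible} if it is at most a moderate multiple of $\sqrt\tau$. Let $|\cdot|_1$ denote the sum of the absolute values of the real and imaginary parts of all coefficients of a polynomial matrix.

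\emph{Step 1: a linear program.} Put $\sigma=\eta/4$, $s_j=-1+(1-\sigma)^j$ and $\rho_j=\sigma(1-\sigma)^j$. Then $s_{j+1}=s_j-\rho_j$, and the discs $|s-s_j|\le2\rho_j$ lie in $\mathcal R$.

Consider a dyadic interval with center $c$ and half-length $\ell$, and put $r=16\ell/\eta$. Split it if $r>1$. Otherwise, for each $\omega\in\{\omega_k\}$ and each $G$ from Lemma~\ref{lem:flag}, set
\[
A_j(u)=r\omega\rho_j\,A\big(c+r\omega(s_j+\rho_ju)\big).
\]
Search for a strictly upper triangular $K$ and polynomial matrices $Y_0,\dots,Y_J$ of degree at most $m$ satisfying
\begin{equation}\label{eq:lp}
\begin{gathered}
|Y_j|_1\le U_0,\qquad |Y_j'-[A_j,Y_j]|_1\le\tau\qquad(j\le J),\\
|Y_j(-1)-Y_{j+1}(0)|_1\le\tau\quad(j<J),\qquad |Y_J(0)-G(D_n+K)G^{-1}|_1\le\tau.
\end{gathered}
\end{equation}
This is a linear program. Keep the interval if one of these programs is feasible, and split it otherwise.

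Choose a sufficiently large moderate $U_0$, and let $m$ and $J$ be sufficiently large constant multiples of $n^4\log(U_0/\tau)$. Then some program is feasible whenever \eqref{eq:r} holds. Indeed, take $\omega$ from Lemma~\ref{lem:max} and apply Lemma~\ref{lem:flag} to $\Phi(c+r\omega,c-r\omega)$. This gives an invariant that equals $G(D_n+K)G^{-1}$ at $s=-1$. It is moderate at $s=\pm1$, and hence on $\mathcal R$. Let $Y_j$ be its Taylor polynomial in $u=(s-s_j)/\rho_j$. The coefficient of $u^k$ is at most a moderate multiple of $2^{-k}$, which gives the first three constraints. The last follows from $|s_J+1|=(1-\sigma)^J$ and the moderate bound on the derivative of the invariant.

By \eqref{eq:r} and the bisection count, only polynomially many intervals occur, and $1/\ell$ is moderate for each.

\emph{Step 2: projectors.} On a kept interval, take any computed solution of \eqref{eq:lp} and put $Y(t)=Y_0((t-c)/(r\omega\sigma))$. On $|t-c|\le2\ell$, the matrix $Y$ is moderate and $\dot Y-[A,Y]$ is negligible. We have
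\[
(\tr Y_j^k)'=k\tr\big(Y_j^{k-1}(Y_j'-[A_j,Y_j])\big).
\]
Following the chain in \eqref{eq:lp} shows that $\tr Y(t)^k-\tr D_n^k$ is negligible for $k\le n$. Here we use that $J\tau$ is negligible. By Newton's identities and Rouch\'e's theorem, the eigenvalues of $Y(t)$ are negligibly far from $1,\dots,n$. Therefore
\[
E_i(t)=\prod_{k\ne i}\frac{Y(t)-kI}{i-k}\qquad(1\le i\le n)
\]
are negligibly far from the rank-one spectral projectors of $Y(t)$. They are moderate, and $\dot E_i-[A,E_i]$ is negligible. At each point, some entry of $E_i$ has modulus at least $1/(2n)$.

\emph{Step 3: normalization.} Bisect further, until on each piece, with center $c'$ and half-length $\ell'$, every $E_i$ has an entry $g_i=(E_i)_{ab}$ with
\begin{equation}\label{eq:pivot}
|g_i(c')|\ge\frac1{2n},\qquad \sum_{k\ge1}\frac{|g_i^{(k)}(c')|_1}{k!}(2\ell')^k\le\frac{|g_i(c')|}{2}.
\end{equation}
The indices $a,b$ depend on $i$. Factoring the entry shows that \eqref{eq:pivot} holds if $c'$ is at least $16nm\ell'$ away from all zeros of all nonzero entries. By Cauchy's estimates it also holds once $1/\ell'$ exceeds a moderate bound. So there are polynomially many pieces, and $1/\ell'$ is moderate.

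Let $e_1,\dots,e_n$ be the coordinate vectors. Set $v_i=E_ie_b/g_i$ and $\lambda_i=e_a^\top Av_i$. These functions are holomorphic and moderate on $|t-c'|\le2\ell'$. Since $E_i$ is negligibly far from rank one, $E_iAe_b$ is a moderate scalar multiple of $E_ie_b$, up to a negligible error. Differentiate $v_i$ using the equation for $E_i$. That scalar cancels, and $\dot v_i+\lambda_iv_i-Av_i$ is negligible.

Put $S=[v_1\ \cdots\ v_n]$ and $\Lambda=\diag(\lambda_i)$. Multiplying $S$ on the left by the matrix with rows $e_a^\top E_i$ gives $I$, up to a negligible error. Thus $S^{-1}$ is moderate. Replacing $S$ and $\Lambda$ by Taylor polynomials at $c'$ of degree $O(\log(1/\tau))$ changes $S$, $\dot S$ and $\Lambda$ negligibly on the real piece. Finally choose $C'$ so that all these errors are small enough to give the bound $\delta$. Every computation has polynomial size.
\end{proof}

\begin{lemma}\label{lem:det}
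Let $A$ be admissible and periodic, with monodromy matrix $\Psi=\Phi(T,0)$. Given a rational $\bar\kappa\ge\kappa(A)$ and a tolerance $\delta$, one can compute in polynomial time $c\in\Q$ and $p\in\Q(\ii)[\zeta]$ such that
\[
\Big|\frac{e^cp(\zeta)}{\det(\zeta I-\Psi)}-1\Big|\le\delta\qquad\text{for all }|\zeta|=1.
\]
Moreover, $1/\det(\zeta I-\Psi)$ is moderate on the unit circle.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:modal} with a tolerance $\delta'\le1/(2\bar\kappa)$. Write $(\dot S+S\Lambda)S^{-1}=A+E$, and extend $E$ periodically. For $0\le\theta\le1$, the matrix $A_\theta=A+\theta E$ satisfies $\|x\|_2\le2\bar\kappa\|\dot x-A_\theta x\|_2$ for complex $x\in H^1(\R)$. Cutting off over many periods gives the same inequality on $[0,T]$ for functions with $x(T)=\zeta x(0)$.

Now let $x$ be piecewise $H^1$ on $[0,T]$. Let $j(x)$ be the sum of the sizes of its jumps, including the mismatch $\zeta x(0)-x(T)$. Subtract a step function and a linear function to remove these. The preceding inequality and the embedding of $H^1$ in $L_\infty$ give
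\begin{equation}\label{eq:jump}
\|x\|_\infty\le U\big(\|\dot x-A_\theta x\|_2+j(x)\big),
\end{equation}
where $U$ is moderate and independent of $\delta'$, $\theta$ and $\zeta$.

Apply \eqref{eq:jump} to exact solutions with a single jump or mismatch. It bounds both $(\zeta I-\Psi_\theta)^{-1}$ and
\[
\mathcal G_\theta(t)=\Phi_\theta(t,0)(\zeta I-\Psi_\theta)^{-1}\Phi_\theta(T,t)
\]
by $U$. This proves the last assertion. It also gives
\[
\Big|\frac{d}{d\theta}\log\det(\zeta I-\Psi_\theta)\Big|=\Big|\int_0^T\tr(\mathcal G_\theta E)\,dt\Big|\le nTU\delta'.
\]
With $1/\delta'$ moderate and large enough, it suffices to approximate $\det(\zeta I-\Psi_1)$.

Let the pieces be $[\tau_{k-1},\tau_k]$, $1\le k\le q$. On piece $k$, a fundamental matrix of $A+E$ is
\[
Y_k(t)=S_k(t)\exp\Big(\int_{\tau_{k-1}}^t\Lambda_k-N_k\Big),\qquad N_k=\max\Big\{0,\ \re\int_{\tau_{k-1}}^{\tau_k}\Lambda_k\Big\},
\]
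where the maximum is taken entrywise. Each scalar exponential has modulus at most one at both ends of the piece, and exactly one at some end. Let $\mathcal M(\zeta)$ map $(u_1,\dots,u_q)$ to the vectors
\[
\zeta Y_1(0)u_1-Y_q(T)u_q,\qquad Y_{k+1}(\tau_k)u_{k+1}-Y_k(\tau_k)u_k\quad(k<q).
\]
Then $\mathcal M(\zeta)$ is moderate. So is its inverse: apply \eqref{eq:jump} to the function equal to $Y_ku_k$ on piece $k$, and recover each coordinate of $u_k$ at an end where its exponential has modulus one. Block elimination gives
\[
\det(\zeta I-\Psi_1)=e^{\sum_k\tr N_k}\,\frac{\det\mathcal M(\zeta)}{\prod_k\det S_k(\tau_{k-1})}.
\]
Take $c=\sum_k\tr N_k$. Round the endpoint values of the $Y_k$ to polynomially many bits. This takes polynomial time, because the exponents lie in $\Q(\ii)$ and have nonpositive real part. Since $\mathcal M^{-1}$ is moderate, the rounding gives the required relative accuracy in $\det\mathcal M$, uniformly on the circle. The resulting quotient is $p$.
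\end{proof}

\subsection{The Bottom of the Spectrum}
For symmetric $Q(t)$ and $R(t)\succ0$, define
\[
\mathfrak q(x)=\int_\R\big[(\dot x-Ax)^*R^{-1}(\dot x-Ax)+x^*Qx\big]dt,\qquad
\lambda_*(A,R,Q)=\inf_{0\ne x\in H^1}\frac{\mathfrak q(x)}{\|x\|_2^2}.
\]
Since the data are real, real and complex $x$ give the same infimum.

\begin{theorem}\label{thm:var}
Given a tolerance $\varepsilon$ and admissible $A,R,Q$, with $R,Q$ symmetric and $R\succeq\varepsilon I$, one can compute $\lambda_*(A,R,Q)$ within $\varepsilon$ in polynomial time.
\end{theorem}

\begin{proof}
Let $H\ge1$ be a moderate integer bounding $\|A\|$, $\|Q\|$ and $\|R^{\pm1}\|$. Then $-H\le\lambda_*\le H^3+H$, where the upper bound follows from slowly varying test functions. Steps 1--4 treat periodic data. Put $\delta=\varepsilon/16$ and $z_0=-H-2$.

\emph{Step 1: evaluation below the spectrum.} Let $\Psi(z)$ be the monodromy matrix of
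\[
\mathcal H_z=\begin{bmatrix}A&R\\ Q-zI&-A^\top\end{bmatrix}.
\]
Put $F_\zeta(z)=\det(\zeta I-\Psi(z))$ and
\[
f(z)=\frac1{2\pi}\int_0^{2\pi}\log|F_{e^{\ii\theta}}(z)|\,d\theta.
\]
Suppose $z_0\le z\le\lambda_*-\delta$. For real $\xi=(x,p)\in H^1$, write $\dot\xi-\mathcal H_z\xi=v=(v_1,v_2)$. Integrating the derivative of $p^\top x$ gives
\[
\int\big[p^\top Rp+x^\top(Q-zI)x\big]=-\int(p^\top v_1+x^\top v_2).
\]
Using also $\dot x-Ax=Rp+v_1$, we obtain
\begin{align*}
\delta\|x\|_2^2&\le\mathfrak q(x)-z\|x\|_2^2\le\|\xi\|_2\|v\|_2+H\|v\|_2^2,\\
H^{-1}\|p\|_2^2&\le\|\xi\|_2\|v\|_2+(H+|z|)\|x\|_2^2.
\end{align*}
Hence $\kappa(\mathcal H_z)$ has a known moderate bound, and Lemma~\ref{lem:det} applies for rational $z$. By Jensen's formula, the mean of the logarithm of the modulus of a polynomial on the circle is determined by its roots and leading coefficient. Lemma~\ref{lem:known}(b) therefore lets us evaluate $f(z)$ to polynomially many bits in polynomial time.

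\emph{Step 2: derivatives of $f$.} For $|\zeta|=1$, consider the form $\mathfrak q$ on one period, with $x(T)=\zeta x(0)$. Its eigenvalue equation is $\dot\xi=\mathcal H_z\xi$, $\xi(T)=\zeta\xi(0)$, where $p=R^{-1}(\dot x-Ax)$. The zeros of $F_\zeta$ are therefore exactly the eigenvalues of this Hermitian form. List them as $z_1(\zeta)\le z_2(\zeta)\le\cdots$, repeated according to their order as zeros.

Cutting off an eigenfunction over many periods gives $z_1(\zeta)\ge\lambda_*$. Conversely, Parseval's identity for the transform $x\mapsto\sum_l\zeta^{-l}x(t+lT)$ gives $\lambda_*\ge\inf_\zeta z_1(\zeta)$. Thus $\lambda_*=\inf_\zeta z_1(\zeta)$.

By Gronwall's inequality, $\log|F_\zeta(z)|$ is at most a moderate multiple of $1+|z-z_0|$ on $\C$. By Lemma~\ref{lem:det}, $1/F_\zeta(z_0)$ is moderate. Jensen's formula then bounds the number of zeros within distance $\rho$ of $z_0$ by a moderate multiple of $1+\rho$. Since $z_j-z_0\ge2$, the sum $\sum_j(z_j(\zeta)-z_0)^{-2}$ is moderate, uniformly in $\zeta$. Hadamard's factorization gives, for real $z<\lambda_*$ and $k\ge2$,
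\begin{equation}\label{eq:moment}
m_k(z)\triangleq-\frac{f^{(k)}(z)}{(k-1)!}=\frac1{2\pi}\int_0^{2\pi}\sum_{j\ge1}\big(z_j(e^{\ii\theta})-z\big)^{-k}d\theta.
\end{equation}

\emph{Step 3: one derivative measures the gap.} Let $z\ge z_0$ and $g=\lambda_*-z\ge\delta$. We have
\[
\frac{g}{z_j-z}\le\frac{\lambda_*-z_0}{z_j-z_0}\le1.
\]
So $g^km_k(z)\le U$ for a moderate $U$ that is independent of $k\ge2$.

For a lower bound, choose $\zeta$ with $z_1(\zeta)\le\lambda_*+\delta/4$ and a corresponding normalized eigenfunction. Multiplying it by $e^{\ii\varphi t/T}$, with $|\varphi|\le1$, gives a test function for $\zeta e^{\ii\varphi}$. Its Rayleigh quotient changes by at most a moderate multiple of $|\varphi|$. After enlarging $U$, we thus have $z_1\le\lambda_*+\delta/2$ on a fraction at least $1/U$ of the circle. All terms of \eqref{eq:moment} are positive, so $m_k(z)\ge U^{-1}(3g/2)^{-k}$.

Fix the least $k\ge2$ with $U^{1/k}\le4/3$. It is polynomial in $\mathsf L$, and
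\begin{equation}\label{eq:gap}
\tfrac34g\le m_k(z)^{-1/k}\le2g.
\end{equation}

\emph{Step 4: iteration.} Start at $z=-H-1$, where $g\ge1$. At the current $z$, evaluate $f$ at $z-jh$ for $0\le j\le k$, with $h=\delta/(4k)$. By the mean value theorem for differences, the exact $k$th difference divided by $h^k$ equals $f^{(k)}(z')$ for some $z'\in[z-\delta/4,z]$. By \eqref{eq:gap}, $m_k(z')^{-1/k}$ lies in $[3g/4,5g/2]$.

Evaluation errors are amplified by at most $(2/h)^k$, and $m_k(z')\ge(5g/2)^{-k}$. Polynomially many bits therefore suffice to find an integer multiple $\hat g$ of $\delta/100$ with
\[
g/2\le\hat g\le4g.
\]
If $\hat g\le8\delta$, return $z$, since $0<g\le16\delta=\varepsilon$. Otherwise $g>2\delta$, and we replace $z$ by $z+\hat g/8$. The new gap lies in $[g/2,15g/16]$. It is still at least $\delta$, so Step 1 remains valid. The iteration stops after $O(1+\log(H/\varepsilon))$ steps.

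\emph{Step 5: constant tails.} We reduce this case to the periodic one. If real Lipschitz functions satisfy $\sum_j\chi_j^2=1$, expansion gives the standard localization identity
\begin{equation}\label{eq:ims}
\sum_j\mathfrak q(\chi_jx)=\mathfrak q(x)+\int\sum_j\dot\chi_j^2\;x^*R^{-1}x.
\end{equation}
Take $\chi_j(t)=\cos(\pi(t-jL)/(2L))$ on $|t-jL|\le L$, and zero elsewhere. Each support either lies in $\mathcal W=[-2L,T+2L]$, or lies in a tail and can be translated into $\mathcal W$ within that tail. So the infimum over functions supported in $\mathcal W$ is at most $\lambda_*+\pi^2H/(4L^2)$.

Now repeat the data on $[-2L-1,T+2L+1]$ periodically, adding $(H^3+5H)I$ to $Q$ on the two outer unit intervals. Call the resulting infimum $\lambda_{\rm per}$. We have just shown that $\lambda_{\rm per}\le\lambda_*+\pi^2H/(4L^2)$.

For the reverse bound, let $\chi_1=1$ on the copies of $\mathcal W$, decreasing as a quarter cosine wave to zero at the ends of each period. Put $\chi_2=(1-\chi_1^2)^{1/2}$. Before the term is added to $Q$, the periodic form is at least $\lambda_*\|\chi_1x\|_2^2$ on $\chi_1x$, and at least $-H\|\chi_2x\|_2^2$ on $\chi_2x$. Both $\chi_2$ and the error in \eqref{eq:ims} are supported in the outer intervals. Since $H^3+5H\ge|\lambda_*|+H+\pi^2H/4$, we get $\lambda_{\rm per}\ge\lambda_*$. A moderate integer $L$ makes the difference at most $\varepsilon/2$, and we compute $\lambda_{\rm per}$ within $\varepsilon/2$.
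\end{proof}

\subsection{Stability Analysis}
\begin{theorem}\label{thm:stab}
There is an algorithm that, given an admissible $A$ with $\kappa(A)<\infty$, decides whether $A$ is stable and returns an upper bound on $\kappa(A)$. Its running time is polynomial in the input length and $\log(2+\kappa(A))$. No bound on $\kappa(A)$ has to be supplied. If $\kappa(A)=\infty$, then $A$ is not stable and the algorithm does not halt.
\end{theorem}

\begin{proof}
We have $\kappa(A)^{-2}=\lambda_*(A,I,0)$. Compute this number within $2^{-j}$ for $j=1,2,\dots$, until the estimate is at least $3\cdot2^{-j}$. This never happens if $\kappa(A)=\infty$. Otherwise it happens with $j=O(\log(2+\kappa(A)))$, and then $\kappa(A)\le2^j$.

With constant tails, $A$ is stable exactly when both tail matrices are Hurwitz, which can be checked in polynomial time. In the periodic case, apply Lemma~\ref{lem:det} with $\delta=1/2$. By Rouch\'e's theorem, $p$ and $\det(\zeta I-\Psi)$ have the same number of zeros in the open unit disc. The system is stable exactly when this number is $n$.
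\end{proof}

\subsection{Robust Stability Analysis}
Let $A$, $B$ and the symmetric matrix $\Theta$ be admissible. Partition $\Theta$ into blocks $\Theta_{ij}$ as in \eqref{eq:kyp}, and write $\Theta[x,w]$ for its quadratic form. A \emph{solution} of \eqref{eq:kyp} is a bounded, locally absolutely continuous, symmetric $P$ with $\mathcal F(P)\preceq-\varepsilon'I$ almost everywhere, for some $\varepsilon'>0$. It is an \emph{$\varepsilon$-solution} if $\|P\|\le1/\varepsilon$ and $\mathcal F(P)\preceq-\varepsilon I$.

\begin{lemma}\label{lem:test}
There is a polynomial-time test with input $(A,B,\Theta,\varepsilon)$ that has the following properties. If it accepts, then \eqref{eq:kyp} has a solution, which can be taken periodic when the data are periodic. It accepts whenever
\begin{equation}\label{eq:C}
\int_\R\Theta[x,w]\le-\varepsilon\big(\|x\|_2^2+\|w\|_2^2\big)+\varepsilon^{-1}\|\dot x-Ax-Bw\|_2^2
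\end{equation}
for all $x\in H^1$ and $w\in L_2$.
\end{lemma}

\begin{proof}
Put $W=-\Theta_{22}$. Condition \eqref{eq:C} implies $W\succeq\varepsilon I$ on every piece. To see this, take $w$ constant on an interval of length $h\to0$ and zero elsewhere. Solve \eqref{eq:sys} from rest, and then cut off $x$ over a unit interval. All terms involving $x$ or the residual are $O(h^2)$, whereas those quadratic in $w$ have order $h$.

Using leading principal minors and Lemma~\ref{lem:known}(b), check that $W\succ\frac\varepsilon2I$ on each closed piece and on the tails. Reject if this fails. Otherwise compute a symmetric admissible $V$, on a refined grid, with
\begin{equation}\label{eq:V}
V\succeq W^{-1},\qquad V^{-1}\succeq W-\varepsilon I.
\end{equation}
To do so, bisect until $\det W$ satisfies the second condition in \eqref{eq:pivot}. Since $1/\det W$ is moderate on the real pieces, the bisection count is polynomial. Taylor expansion of $\operatorname{adj}W/\det W$ now converges geometrically on each piece. Truncating and adding a small multiple of $I$ gives $W^{-1}\preceq V\preceq W^{-1}+\tau I$ with $\tau\sup\|W\|^2\le\varepsilon$. This implies \eqref{eq:V}.

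Define the admissible matrices
\[
\hat A=A+BV\Theta_{21},\qquad \hat R=BVB^\top+\varepsilon I,\qquad \hat Q=\Theta_{11}+\Theta_{12}V\Theta_{21}.
\]
Compute $\lambda_*=\lambda_*(\hat A,\hat R,-\hat Q)$ within $\varepsilon/4$. Accept if the estimate is at least $3\varepsilon/4$.

Suppose \eqref{eq:C} holds. Put $v=\dot x-Ax-Bw$ and $\tilde w=w-V\Theta_{21}x$. By \eqref{eq:V} and completion of the square,
\[
\int\big[\tilde w^\top V^{-1}\tilde w+\varepsilon^{-1}|v|^2-x^\top\hat Qx\big]\ge\varepsilon\|x\|_2^2.
\]
For fixed $u=\dot x-\hat Ax=B\tilde w+v$, the minimum of the first two terms is $u^\top\hat R^{-1}u$. Thus $\lambda_*\ge\varepsilon$, and the test accepts.

Conversely, suppose the test accepts, so that $\lambda_*\ge\varepsilon/2$. We use the classical value-function construction \cite{coppel,yak}. Define $P$ by
\[
-x_0^\top P(t)x_0=\min_{\substack{x\in H^1([t,\infty))\\ x(t)=x_0}}\int_t^\infty\big[u^\top\hat R^{-1}u-x^\top(\hat Q+\tfrac\varepsilon4I)x\big],\qquad u=\dot x-\hat Ax.
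\]
On functions with $x(t)=0$, the integral is at least $\frac\varepsilon4\|x\|_2^2$. Since the data are bounded, it is also coercive in $H^1$ there, uniformly in $t$. The minimum therefore exists and is a quadratic form in $x_0$. The matrix $P$ is bounded, and it is periodic if the data are.

By the principle of optimality, $-P(t)$ is also the value matrix of the problem on $[t,s]$ with terminal cost $-P(s)$. If $s-t$ is below a uniform bound, the Riccati equation of that problem has a solution on $[t,s]$, and completion of the square identifies it with the value matrix. Hence $P$ is Lipschitz and
\[
\dot P+\hat A^\top P+P\hat A+P\hat RP+\hat Q=-\tfrac\varepsilon4I.
\]
Expanding and using $V\succeq W^{-1}$ gives
\[
\dot P+A^\top P+PA+\Theta_{11}+(PB+\Theta_{12})W^{-1}(PB+\Theta_{12})^\top\preceq-\tfrac\varepsilon4I.
\]
By the Schur complement, $P$ is a solution of \eqref{eq:kyp}.
\end{proof}

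\begin{theorem}\label{thm:kyp}
There is a polynomial-time algorithm that, given admissible $A,B,\Theta=\Theta^\top$ and a tolerance $\varepsilon$,
\begin{enumerate}
\item[(i)] accepts if \eqref{eq:kyp} has an $\varepsilon$-solution, and
\item[(ii)] accepts only if \eqref{eq:kyp} has a solution, periodic when the data are periodic.
\end{enumerate}
If $\Theta_{11}\succeq0$, there is also such an algorithm with the requirement $P\succ0$ added to both (i) and (ii).
\end{theorem}

\begin{proof}
Let $P$ be an $\varepsilon$-solution, and put $v=\dot x-Ax-Bw$. Integrating the derivative of $x^\top Px$ gives
\[
\int\Theta[x,w]\le-\varepsilon\big(\|x\|_2^2+\|w\|_2^2\big)+2\varepsilon^{-1}\|x\|_2\|v\|_2.
\]
So \eqref{eq:C} holds with $\varepsilon^3/2$ in place of $\varepsilon$. The test of Lemma~\ref{lem:test} with this tolerance satisfies (i) and (ii).

Now let $\Theta_{11}\succeq0$. A positive definite $\varepsilon$-solution satisfies $\dot P+A^\top P+PA\preceq-\varepsilon I$. Since $A$ is bounded, $A$ is stable. Integrating the derivative of $x^\top Px$ also gives $\kappa(A)\le2/\varepsilon^2$. We therefore run the algorithm of Theorem~\ref{thm:stab} with the corresponding polynomial time limit, and accept only if it too reports stability. Conversely, if $A$ is stable, every solution satisfies
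\[
P(t)\succeq\varepsilon'\int_t^\infty\Phi(s,t)^\top\Phi(s,t)\,ds,
\]
and the right side is uniformly positive definite.
\end{proof}

Next let $\Theta_\alpha=\Theta^{(0)}+\sum_{i=1}^q\alpha_i\Theta^{(i)}$, where the $\Theta^{(i)}$ are symmetric and admissible. For stable $A$, let $x_w\in H^1$ be the response of \eqref{eq:sys} to $w\in L_2$, and put
\[
\phi(\alpha)=\sup_{\|w\|_2=1}\int_\R\Theta_\alpha[x_w,w].
\]

\begin{theorem}\label{thm:gain}
Let $A,B$ be admissible and $A$ stable. Each of the following can be computed within $\varepsilon$ in time polynomial in the input length and $\log(2+\kappa(A))$:
\begin{enumerate}
\item[(a)] $\phi(\alpha)$, for rational $\alpha$;
\item[(b)] the induced $L_2$ gain from $w$ to $Cx+Dw$, for admissible $C,D$;
\item[(c)] the minimum of $\phi$ over a convex body with given inscribed and circumscribed balls and a polynomial-time weak membership test.
\end{enumerate}
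Moreover, \eqref{eq:kyp} with $\Theta=\Theta_\alpha$, $\alpha$ rational, has a solution if and only if $\phi(\alpha)<0$.
\end{theorem}

\begin{proof}
Obtain a bound on $\kappa(A)$ from Theorem~\ref{thm:stab} and include it in the input. For a rational level $\gamma$, apply Lemma~\ref{lem:test} to $\Theta=\Theta_\alpha-\diag(0,\gamma I)$. If \eqref{eq:kyp} has a solution, and in particular if the test accepts, integration along trajectories gives $\phi(\alpha)<\gamma$.

Suppose instead that $\phi(\alpha)\le\gamma-\delta$, for a tolerance $\delta$. For any $x\in H^1$ and $w\in L_2$, put $v=\dot x-Ax-Bw$. Then $\|x-x_w\|_2\le\kappa(A)\|v\|_2$. Hence, for a moderate $U$,
\[
\int\Theta[x,w]\le-\delta\|w\|_2^2+U\big(\|v\|_2\|w\|_2+\|v\|_2^2\big),\qquad \|x\|_2^2\le U\big(\|w\|_2^2+\|v\|_2^2\big).
\]
These inequalities imply \eqref{eq:C} with a tolerance whose reciprocal is polynomial in $U/\delta$. The test with that tolerance accepts. Taking $\gamma=0$ proves the last assertion.

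Since $\phi(\alpha)$ is moderate, bisection on $\gamma$ with $\delta=\varepsilon/4$ proves (a). For (b), take $\Theta^{(0)}=[C\ D]^\top[C\ D]$, so that $\phi$ is the squared gain. Finally, $\phi$ is a supremum of affine functions of $\alpha$, and it has a moderate Lipschitz constant. So (c) follows from (a) and Lemma~\ref{lem:known}(c).
\end{proof}

\begin{remark}
The gain on a finite horizon $[0,T]$ with zero initial state is a case of (b). Use constant tails with $A=-I$ and $B=C=D=0$.
\end{remark}

\begin{remark}
Consider the uncertain system $\dot x=(\mathcal A+\delta\mathcal B)x$ of \cite{akr}, with $\delta\in[1/\Delta,\Delta]$ and rational $\Delta$. Put $\beta=(\Delta+1/\Delta)/2$, $\rho=(\Delta-1/\Delta)/2$, and
\[
A=\mathcal A+\beta\mathcal B,\qquad B=\mathcal B,\qquad \Theta=\begin{bmatrix}\rho^2\Gamma&S\\ S^\top&-\Gamma\end{bmatrix}.
\]
As in \cite{akr}, let $\Gamma\succeq0$ and $S=-S^\top$ be constant on each piece. By homogeneity we may require their norms to be at most one. For $w=(\delta-\beta)x$ we have $\Theta[x,w]\ge0$. If $A$ is stable, Theorem~\ref{thm:gain}(c) optimizes over these multipliers with no restriction on the form of $P$. A negative minimum certifies stability for every measurable $\delta(t)\in[1/\Delta,\Delta]$. The multipliers can still be conservative, and we do not claim to compute the exact margin for a real parameter.
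\end{remark}

\section{An Illustrative Example}
Take the periodic, continuous, piecewise linear system with grid $0,1,2,3,4$ and node values
\[
A_0=A_2=A_4=-\tfrac14I,\qquad
A_1=-\tfrac14I+\begin{bmatrix}0&-\Omega\\ \Omega&0\end{bmatrix},\qquad
A_3=-\tfrac14I+\begin{bmatrix}0&10\\0&0\end{bmatrix},
\]
where $\Omega\ge2$ is an integer. The input has $O(\log\Omega)$ bits. Every frozen eigenvalue has real part $-1/4$. Let $O_\varphi$ denote rotation by $\varphi$. The monodromy matrix is
\[
\Psi=e^{-1}JO_\Omega,\qquad J=\begin{bmatrix}1&10\\0&1\end{bmatrix}.
\]
So the system is stable exactly when $|2\cos\Omega+10\sin\Omega|<2\cosh1$.

\begin{proposition}\label{prop:ex}
There are an absolute constant $\varepsilon>0$ and infinitely many integers $\Omega$ with the following properties. The inequality $\dot P+A^\top P+PA\prec0$ has a positive definite periodic $\varepsilon$-solution. Every continuous, periodic, positive definite solution that consists of $q$ polynomial pieces of degree at most $m$ per period satisfies $qm\ge2\Omega/\pi-2$.
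\end{proposition}

\begin{proof}
The integers are dense modulo $2\pi$, so $|\tr(JO_\Omega)|\le2$ for infinitely many $\Omega$. For these, $JO_\Omega$ has both eigenvalues on the unit circle and norm at most $11$. Its powers therefore grow at most linearly, with an absolute constant. Hence $\|\Phi(t,s)\|\le Me^{-(t-s)/8}$ with an absolute $M$. The matrix $P(t)=\int_t^\infty\Phi(s,t)^\top\Phi(s,t)\,ds$ proves the first claim.

Now let $P$ be any positive definite periodic solution. For $t\in[0,2]$,
\[
\Phi(t+4,t)=e^{-1}O_{\varphi(t)}JO_{\Omega-\varphi(t)},
\]
where $\varphi$ increases continuously from $0$ to $\Omega$. This matrix maps some unit vector to $e^{-1}\sqrt{101}\,u(t)$, where $u(t)=O_{\varphi(t)}(10,1)^\top/\sqrt{101}$. Decrease of $x^\top Px$ over one period gives
\[
u(t)^\top P(t)u(t)\le\frac{e^2}{101}\tr P(t)<\tfrac12\tr P(t).
\]
So $P_{11}-P_{22}$ is negative when $u(t)$ lies on the first coordinate axis, and positive when it lies on the second. It changes sign at least $2\Omega/\pi-2$ times. A continuous function with $q$ polynomial pieces of degree at most $m$ changes sign at most $qm$ times.
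\end{proof}

On this family, any LMI built from a continuous periodic piecewise polynomial Lyapunov matrix needs exponentially many coefficients in the input length, whatever grid and degree are used. Theorem~\ref{thm:kyp} accepts the same systems in time polynomial in $\log\Omega$, because it never writes $P$ down.

\section{Conclusion}
For rational piecewise polynomial LTV systems that are periodic or have constant tails, weak feasibility of the KYP differential inequality is decidable in polynomial time, as it is for time-invariant systems. For stable systems, stability certification, $L_2$ gains and optimization over finitely many multipliers follow, with an additional polynomial dependence on the logarithm of the disturbance-to-state gain. Piecewise polynomial Lyapunov matrices cannot achieve these bounds. Two questions remain: how to reduce the exponents to a practical size, and how to treat multipliers that are arbitrary functions of time.

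\end{document}
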